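# A Short Proof of the Asymptotic Progress Rates of Simple Evolutionary Algorithms under Factorizing Mutation Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudolph found that on the sphere function all factorizing mutation distributions with finite fourth moments give the (1+1)–EA and the (1,λ)–EA the same asymptotic progress rates as normal mutations. This result is proved here from one integral formula for the absolute value, without appeal to weak convergence or uniform integrability. For bounded normalized step size and fixed λ, zero mean and finite variance suffice, provided that every coordinate of the parent is asymptotically negligible compared with its length. This proviso is missing from the original statement. It is shown to be necessary for the (1+1) formula to hold at all step sizes whenever the distribution is symmetric and not normal.

## 1 Introduction

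Most of the theory of evolutionary algorithms (EAs) in continuous search spaces is written for normal mutations. Rudolph [1] asked how much the local convergence rate depends on this choice. His answer was that, in high dimension, independent and identically distributed mutation components with finite fourth moments all lead to the rates known from the normal case [2, 3]. Recent experiments [4] agree with this answer.

The derivation in [1], the only one known to the present author for this class of distributions, computes the mean and variance of the offspring's objective function value and then applies the central limit theorem. A complete proof along this route must also verify Lindeberg's condition for a triangular array, and must pass from weak convergence to the expectations of unbounded functions, once for each algorithm. Neither step is carried out in [1]. The first can fail, because it depends on the direction of the parent. Rigorous treatments of normal mutations use uniform integrability or Lipschitz estimates for the ranks of the offspring (see [5] and the references therein).

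These steps can be avoided. Under either selection rule an offspring only has to beat a threshold that is independent of it, namely the parent or the best of its siblings. It therefore suffices to estimate the expected maximum of one offspring's progress and a constant, and this expectation is an explicit integral of a characteristic function. The whole proof consists of Lemma 2 and Proposition 3 below. It needs no variance of the objective function value and no symmetry.

The tools are not new. Splitting the progress into a linear and a quadratic term is customary for evolution strategies [5, 6]. Integral formulas for absolute moments were applied to normal approximation by von Bahr [7] and Brown [8]. Equation (3) below is a special case of Corollary 3 of Pinelis [9], whose Example 4 suggests such a use. The product estimate in Lemma 2 comes from the textbook proof of the central limit theorem [10], and exchanging variables one at a time is Lindeberg's device [11]. The contribution here is their combination into one short argument for both algorithms.

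The setting is that of [1]. The function $f(\mathbf x)=\|\mathbf x\|^2$ is to be minimized over $\mathbb R^n$, and a parent $\theta\neq\mathbf 0$ has offspring of the form $\theta+\mathbf Z$. The (1+1)–EA keeps the better of the parent and one offspring. The (1,λ)–EA moves to the best of $\lambda\ge2$ independent offspring. All statements concern a single generation.

## 2 Asymptotic Results

Throughout, $\xi$ is a random variable with zero mean and unit variance whose distribution does not depend on $n$, and $a=\mathsf V[\xi^2]\in[0,\infty]$. The letter $N$ denotes a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $c_\lambda$ is the expected maximum of $\lambda$ independent copies of $N$.

**Definition 1.** A *factorizing mutation vector* with step size $\eta>0$ is a vector $\mathbf Z=\eta\,(\xi_1,\dots,\xi_n)$, where the $\xi_k$ are independent copies of $\xi$. The *normalized progress* of its offspring is $Y=n\,(1-\|\theta+\mathbf Z\|^2/\|\theta\|^2)$. The *expected normalized progress rates* of the (1+1)–EA and the (1,λ)–EA are

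$$g_+=\mathsf E[\max\{Y,0\}],\qquad g_\lambda=\mathsf E[\max\{Y_1,\dots,Y_\lambda\}],$$

where the $Y_j$ are independent copies of $Y$. □

Put $\gamma=n\eta/\|\theta\|$, $\mathbf u=\theta/\|\theta\|$ and $\mu=\max_k|u_k|$. Expanding the square gives

$$Y=2\gamma\,T-\gamma^2Q,\qquad T=-\sum_{k=1}^n u_k\xi_k,\qquad Q=\frac1n\sum_{k=1}^n\xi_k^2. \tag{1}$$

The plan is to replace $Q$ by $1$ and $T$ by $N$. To measure the cost of the second replacement, let $\chi(r)=\mathsf E[e^{ir\xi}]$ and

$$\omega(s)=\sup_{0<|r|\le s}\frac{|\chi(r)-e^{-r^2/2}|}{r^2},\qquad \varepsilon(\mu)=\frac1\pi\int_0^\infty\min\Big\{\omega(\mu t),\frac2{t^2}\Big\}\,dt .$$

Both $\chi(r)$ and $e^{-r^2/2}$ equal $1-r^2/2+o(r^2)$ as $r\to0$, so $\omega(s)\to0$ as $s\to0$. Since $\pi\varepsilon(\mu)\le L\,\omega(\mu L)+2/L$ for every $L>0$, it follows that $\varepsilon(\mu)\to0$ as $\mu\to0$. If $\xi$ is normal, then $\varepsilon$ vanishes identically.

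**Lemma 2.** For every $c\in\mathbb R$,

$$\big|\,\mathsf E[\max\{T,c\}]-\mathsf E[\max\{N,c\}]\,\big|\le\varepsilon(\mu). \tag{2}$$

**Proof:** Insert $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}\,dt$ into $\max\{x,c\}=(x+c+|x-c|)/2$ and take expectations, using Tonelli's theorem. As $\mathsf E[T]=\mathsf E[N]=0$, the difference in (2) equals

$$\frac1\pi\int_0^\infty\frac{\mathsf E[\cos t(N-c)]-\mathsf E[\cos t(T-c)]}{t^2}\,dt. \tag{3}$$

The numerator is the real part of $e^{-itc}(e^{-t^2/2}-\mathsf E[e^{itT}])$. Its modulus is therefore at most $2$, and also at most

$$\Big|\prod_k\chi(-u_kt)-\prod_k e^{-u_k^2t^2/2}\Big|\le\sum_k\big|\chi(-u_kt)-e^{-u_k^2t^2/2}\big|\le t^2\,\omega(\mu t),$$

because all factors lie in the unit disc and $\sum_k u_k^2=1$. □

To state the main result, define for $s>0$

$$H(s)=\mathsf E[\max\{sN-\gamma^2,0\}]=\int_{\gamma^2/s}^\infty(sx-\gamma^2)\,\varphi(x)\,dx=s\,\varphi(\gamma^2/s)-\gamma^2\,\Phi(-\gamma^2/s).$$

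The choice $s=2\gamma$ gives the classical rate

$$\tilde h(\gamma)=2\gamma\,\varphi(\gamma/2)-\gamma^2\,\Phi(-\gamma/2).$$

For $a<\infty$ put $\sigma=\gamma\sqrt{4+a\gamma^2/n}$. Then $H(\sigma)$ is the function $h(\gamma,a,n)$ of [1, Proposition 4], and $\sigma c_\lambda-\gamma^2$ is the rate of the (1,λ)–EA in [1, eqn. (5)].

**Proposition 3.** Let $\Delta=2\gamma\,\varepsilon(\mu)+\gamma^2\,\mathsf E|Q-1|$. For all $n$, $\theta\ne\mathbf 0$, $\gamma>0$ and $\lambda\ge2$,

$$|g_+-\tilde h(\gamma)|\le\Delta,\qquad |g_\lambda-(2\gamma c_\lambda-\gamma^2)|\le\lambda\Delta. \tag{4}$$

If $a<\infty$ and $\Delta'=\Delta+a\gamma^3/(4n)$, then also

$$|g_+-h(\gamma,a,n)|\le\Delta',\qquad |g_\lambda-(\sigma c_\lambda-\gamma^2)|\le\lambda\Delta'. \tag{5}$$

If $\mu\to0$ as $n\to\infty$, or if $\xi$ is normal, then these bounds tend to zero for fixed $\lambda$, uniformly for bounded $\gamma$.

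**Proof:** Let $W=2\gamma N-\gamma^2$ and $c\in\mathbb R$. Replacing $Q$ by $1$ in (1) changes $\max\{Y,c\}$ by at most $\gamma^2|Q-1|$. Replacing $T$ by $N$ afterwards changes the expectation by at most $2\gamma\,\varepsilon(\mu)$, by Lemma 2 with threshold $(c+\gamma^2)/(2\gamma)$. Hence

$$\big|\,\mathsf E[\max\{Y,c\}]-\mathsf E[\max\{W,c\}]\,\big|\le\Delta\qquad\text{for all }c. \tag{6}$$

The case $c=0$ is the claim for the (1+1)–EA.

For the (1,λ)–EA, replace $Y_1,\dots,Y_\lambda$ one at a time by independent copies of $W$. In each step, condition on the other $\lambda-1$ variables and apply (6) with $c$ equal to their maximum. The expected maximum moves by at most $\Delta$ per step, starting at $g_\lambda$ and ending at $2\gamma c_\lambda-\gamma^2$. This proves (4).

Since $0\le\sigma-2\gamma\le a\gamma^3/(4n)$ and $\mathsf E|N|\le1$, inequality (6) also holds with $\sigma N-\gamma^2$ and $\Delta'$ in place of $W$ and $\Delta$. The same argument then gives (5).

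Finally, $\mathsf E|Q-1|\le\mathsf V[Q]^{1/2}=\sqrt{a/n}\to0$ if $a<\infty$. If $a=\infty$, which lies outside the scope of [1], then $\mathsf E|Q-1|\to0$ by the $L^1$ law of large numbers for the integrable i.i.d. variables $\xi_k^2$. □

This completes the proof of the main result. The rest of the section shows that it gives up nothing of [1], with regard to the position of the parent, unbounded $\gamma$, and the optimal step size.

The condition $\mu\to0$ is the familiar one for weighted sums of independent variables. It holds on the diagonal, where $\mu=n^{-1/2}$. It also holds in probability for a uniformly random direction, since then $\mathsf E[\mu^4]\le\sum_k\mathsf E[u_k^4]=3/(n+2)$. But it cannot be omitted. If $\theta$ lies on a coordinate axis and $\xi$ has the Laplace density $e^{-\sqrt2|x|}/\sqrt2$, then (1) gives

$$g_+\longrightarrow 2\gamma\,\mathsf E[\max\{\xi-\gamma/2,0\}]=\frac{\gamma}{\sqrt2}\,e^{-\gamma/\sqrt2}\le\frac1e<0.368,$$

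whereas $\tilde h(1.224)\approx0.405$. In fact, for the symmetric distributions used in the derivation in [1], Proposition 3 covers every sequence of parents for which the (1+1) formula is true at all fixed $\gamma$.

**Proposition 4.** Let $\xi$ be symmetric and not normal. If $g_+\to\tilde h(\gamma)$ for every fixed $\gamma>0$ along a sequence of parents with $n\to\infty$, then $\mu\to0$.

**Proof:** By (1) and $\mathsf E|Q-1|\to0$, the hypothesis says that $\mathsf E[\max\{T,c\}]\to\mathsf E[\max\{N,c\}]$ for all $c=\gamma/2>0$. By symmetry the same holds for $c<0$.

Suppose that $\mu\to b>0$ along a subsequence. Separating the largest coordinate shows that $T$ is distributed as $\mu\xi+R$, with $R$ independent of $\xi$ and $\mathsf E[R^2]\le1$. Along a further subsequence, $T$ therefore converges weakly to a sum $T_\infty=b\xi+R_\infty$ of independent variables. As $\mathsf E[T^2]=1$, the expectations converge too, so $\mathsf E[\max\{T_\infty,c\}]=\mathsf E[\max\{N,c\}]$ for $c\neq0$. Taking right derivatives in $c$ shows that $T_\infty$ is standard normal.

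By Cramér's theorem [12], if a sum of two independent random variables is normal, then each summand is normal or constant. Hence $\xi$ is normal, a contradiction. □

The terms containing $a$ in (5) matter only if $\gamma$ grows with $n$. The same proof covers this case under the assumptions of [1], that is, for symmetric $\xi$ with $0<a<\infty$. The vectors $\mathbf V_k=(\xi_k,(\xi_k^2-1)/\sqrt a)$ then have zero mean and identity covariance matrix, and (1) reads

$$\frac{Y+\gamma^2}{\sigma}=\sum_k\mathbf b_k'\mathbf V_k,\qquad \mathbf b_k=-\frac1\sigma\Big(2\gamma u_k,\ \frac{\gamma^2\sqrt a}{n}\Big).$$

Here $\sum_k\|\mathbf b_k\|^2=1$, and $\|\mathbf b_k\|\le\mu$ because $1/n\le\mu^2$. Define $\varepsilon_2$ like $\varepsilon$, but with $\chi(\mathbf r)=\mathsf E[e^{i\mathbf r'\mathbf V_1}]$ for $\mathbf r\in\mathbb R^2$ and with $\|\mathbf r\|$ in place of $|r|$. Again $\varepsilon_2(\mu)\to0$ as $\mu\to0$, and the proof of Lemma 2 applies with $\mathbf b_k$ in place of $-u_k$. Thus (6) holds with $\sigma N-\gamma^2$ and $\sigma\varepsilon_2(\mu)$ in place of $W$ and $\Delta$, and so (5) holds with $\Delta'$ replaced by $\sigma\varepsilon_2(\mu)$. Relative to the standard deviation $\sigma$ of $Y$, the error therefore vanishes as $\mu\to0$, uniformly over all $\gamma>0$.

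It remains to consider the optimal step size. The function $2\gamma c_\lambda-\gamma^2$ has its maximum $c_\lambda^2$ at $\gamma=c_\lambda$. For the (1+1)–EA,

$$\tilde h'(\gamma)=2\varphi(\gamma/2)-2\gamma\,\Phi(-\gamma/2)=2\varphi(\gamma/2)\Big(1-2\int_0^\infty e^{-v-2v^2/\gamma^2}\,dv\Big).$$

The last factor decreases strictly from $1$ to $-1$, so $\tilde h$ has a unique maximizer $\gamma^*$. The known numerical values are $\gamma^*\approx1.224$ and $\tilde h(\gamma^*)\approx0.4049$ [1, 2].

**Proposition 5.** Let $a<\infty$, let $\lambda$ be fixed, and let $n\to\infty$ with $\mu\to0$ or $\xi$ normal. Then $\sup_\gamma g_+\to\tilde h(\gamma^*)$ and $\sup_\gamma g_\lambda\to c_\lambda^2$. Any values of $\gamma$ that attain these suprema up to $o(1)$ converge to $\gamma^*$ and $c_\lambda$, respectively.

**Proof:** The convergence in Proposition 3 is uniform for bounded $\gamma$, and each limit function is continuous with a unique maximizer and a positive maximum. Since $g_\lambda\le\lambda g_+$, it suffices to show that $g_+$ is small when both $\gamma$ and $n$ are large.

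Let $m=\mathsf E[\xi^4]$, so that $\mathsf E[T^4]\le m+3$. If $Q\ge1/2$ and $Y>0$, then $T>\gamma/4$ and

$$Y\le2\gamma T-\gamma^2/2\le2T^2\le32\,T^4/\gamma^2.$$

Next, $\mathsf E[e^{-s\xi^2}]\le1-s+ms^2/2\le e^{-s+ms^2/2}$ for $s>0$. Markov's inequality for $e^{-snQ}$ with $s=1/(2m)$ gives $\mathsf P\{Q<1/2\}\le e^{-n/(8m)}$. As $Y\le n$ always holds,

$$g_+\le32\,(m+3)/\gamma^2+n\,e^{-n/(8m)}.\qquad□$$

## 3 Conclusions

The asymptotic progress rates of both algorithms follow from the single threshold estimate (6). For bounded $\gamma$, fixed $\lambda$ and parents without a dominant coordinate, they are the same for every factorizing mutation distribution with zero mean and finite variance. If the fourth moment is finite as well, the optimal step size is asymptotically $\gamma^*\|\theta\|/n$ for the (1+1)–EA and $c_\lambda\|\theta\|/n$ for the (1,λ)–EA, as it is for normal mutations.

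Two questions are not settled here. The error bounds are too coarse to rank different distributions in finite dimension. Nor has it been shown that a run over many generations keeps $\mu$ small, which would allow the one-step rates to be applied along the whole run.

## References

1. G. Rudolph. Asymptotical convergence rates of simple evolutionary algorithms under factorizing mutation distributions. In *Artificial Evolution (AE '97)*, LNCS 1363. Springer, Berlin, 1998.
2. I. Rechenberg. *Evolutionsstrategie: Optimierung technischer Systeme nach Prinzipien der biologischen Evolution.* Frommann–Holzboog, Stuttgart, 1973.
3. T. Bäck, G. Rudolph, and H.-P. Schwefel. Evolutionary programming and evolution strategies: Similarities and differences. In *Proceedings of the 2nd Annual Conference on Evolutionary Programming*, pages 11–22, 1993.
4. J. de Nobel, D. Vermetten, H. Wang, A. V. Kononova, G. Rudolph, and T. Bäck. Abnormal mutations: Evolution strategies don't require Gaussianity. In *GECCO '25*, pages 701–709, 2025. arXiv:2502.03148.
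5. Y. Akimoto, A. Auger, and N. Hansen. Quality gain analysis of the weighted recombination evolution strategy on general convex quadratic functions. *Theoretical Computer Science*, 832:42–67, 2020. arXiv:1608.04813.
6. H.-G. Beyer. *The Theory of Evolution Strategies.* Springer, Berlin, 2001.
7. B. von Bahr. On the convergence of moments in the central limit theorem. *Annals of Mathematical Statistics*, 36:808–818, 1965.
8. B. M. Brown. Characteristic functions, moments, and the central limit theorem. *Annals of Mathematical Statistics*, 41:658–664, 1970.
9. I. Pinelis. Positive-part moments via the Fourier–Laplace transform. *Journal of Theoretical Probability*, 24:409–421, 2011. Numbering as in arXiv:0902.4214.
10. W. Feller. *An Introduction to Probability Theory and Its Applications, Vol. 2.* Wiley, New York, 2nd edition, 1971.
11. J. W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.
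12. H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41:405–414, 1936.
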